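# A Short Convergence Proof for Feedforward Neural Networks with Smoothed Group Lasso Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Cai, Chang and Zurada stated weak convergence, strong convergence and consistency theorems for the cyclic gradient training of a feedforward network with a smoothed Group Lasso penalty whose smoothing parameter tends to zero. This paper gives a short, self-contained proof of all three theorems over the whole range of exponents. The difficulty is that the Lipschitz constant of the smoothed gradient grows without bound. We observe that this growth comes only from the penalty, which is convex, so that in one cycle the squared gradient norm can rise by at most a constant times the learning rate. Squaring this inequality and summing it shows that the gradient tends to zero. The argument also closes a gap in the original proof. For weak convergence the learning rate assumption is read as prescribing the order of the rate, and an example shows that the assertion is false under an upper bound alone.

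*Keywords:* Clarke stationary point; Convergence; Cyclic learning; Group Lasso; Variable smoothing.

## 1. Introduction

Penalty terms are a common means of pruning neural networks. The Group Lasso penalty [14], a sum of Euclidean norms, acts on all the weights entering a neuron at once, but it has no gradient where such a group vanishes. Wang, Cai, Chang and Zurada [12] therefore smooth each norm on a ball of radius $\alpha_m$ during the $m$-th training cycle, and let both $\alpha_m$ and the learning rate $\eta_m$ tend to zero. Their main theorem says that the gradient of the smoothed error tends to zero and that the accumulation points of the weights are Clarke stationary for the original error. Strong convergence and consistency are derived from it.

For a fixed smooth error such results are classical [2, 13]. A descent estimate shows that the gradients $\mathbf g_m$ satisfy $\sum\eta_m\|\mathbf g_m\|^2<\infty$. The bound $\mathbf g_{m+1}-\mathbf g_m=O(\eta_m)$ then prevents $\|\mathbf g_m\|$ from crossing an interval infinitely often. This second step is isolated as a lemma on sequences in [1], and streamlined versions are given by Orabona [9] and by Li and Milzarek [8]. These analyses of gradient methods rely on a fixed Lipschitz constant.

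Vanishing smoothing parameters have been studied for batch methods on more general objectives. Böhm and Wright [3] prove complexity bounds. Kume and Yamada [7] show that the lower limit of a stationarity measure is zero. Tao [11] obtains convergence of the iterates under a Kurdyka–Łojasiewicz assumption. These results do not give the limit asserted in [12], and we know of no proof of it other than the one offered there.

That proof uses five lemmas and twenty-seven numbered constants. It arrives at $\mathbf g_{m+1}-\mathbf g_m=O(\eta_m/\alpha_m)$ and then quotes a lemma on sequences which is false in the form used (Section 5.2). The present paper contributes the following.

1) *A one-sided estimate replaces the two-sided one.*

Along the gradient flow of a convex function, the norm of the gradient does not increase [5]. We apply this classical idea to the penalty alone. It removes the factor $1/\alpha_m$ from the upward increments of $\|\mathbf g_m\|^2$, and the downward increments never need to be estimated.

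2) *The limit of the gradient is obtained by squaring and summing.*

The upward increments of $\|\mathbf g_m\|^4$ turn out to be summable, so this limit needs neither a crossing argument nor a lemma on sequences. A related summation is used for the squared gradient norm in [4, Section 4.3], under stronger smoothness assumptions.

3) *No computation inside the network is needed.*

We use only that the sample errors are nonnegative and have locally Lipschitz gradients. There are no layerwise expansions and no case distinctions for the smoothing function.

Section 2 describes the algorithm and Section 3 states the theorems. Section 4 contains the complete proof. Section 5 gives two examples, on which the proof does not depend, and Section 6 concludes.

## 2. Algorithm Description

The network has $p$ inputs, $n$ hidden neurons and $q$ outputs. Its weight matrices $\mathbf V\in\mathbb R^{n\times p}$ and $\mathbf U\in\mathbb R^{q\times n}$ are collected in one vector $\mathbf w$, and their rows form the groups $\mathbf w_{(1)},\dots,\mathbf w_{(n+q)}$. The activation functions $\sigma$ and $f$ act componentwise. Given samples $(\mathbf x^j,\mathbf y^j)$, $0\le j<J$, put

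$$
\ell_j(\mathbf w)=\tfrac12\left\|f\big(\mathbf U\sigma(\mathbf V\mathbf x^j)\big)-\mathbf y^j\right\|^2,\qquad L=\sum_{j=0}^{J-1}\ell_j .
$$

For a penalty coefficient $\mu>0$, the error function is

$$
E=L+R,\qquad R(\mathbf w)=\mu\sum_k\|\mathbf w_{(k)}\|. \tag{1}
$$

The norm is smoothed by the Huber-type function

$$
h(\mathbf z,\alpha)=\|\mathbf z\|+\frac{\alpha}{2}\Big(1-\frac{\|\mathbf z\|}{\alpha}\Big)_+^2, \tag{2}
$$

where $a_+=\max\{a,0\}$. It equals $\|\mathbf z\|$ for $\|\mathbf z\|>\alpha$ and $\|\mathbf z\|^2/(2\alpha)+\alpha/2$ otherwise, as in [12]. Fix $0<\beta<\frac13$, and let $\alpha_0=1$ and $\alpha_m=m^{-\beta}$ for $m\ge1$. The smoothed error of cycle $m$ is

$$
\widetilde E_m=L+R_m,\qquad R_m(\mathbf w)=\mu\sum_k h(\mathbf w_{(k)},\alpha_m). \tag{3}
$$

From any $\mathbf w^0$, the weights are updated by

$$
\mathbf w^{mJ+j+1}=\mathbf w^{mJ+j}-\eta_m\nabla\Big(\ell_j+\frac1J R_m\Big)(\mathbf w^{mJ+j}),\qquad m\ge0,\quad 0\le j<J. \tag{4}
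$$

In $\widetilde E(\mathbf w^t)$ and $\nabla\widetilde E(\mathbf w^t)$, the omitted index is that of the current cycle, $m=\lfloor t/J\rfloor$.

The constant multiplying the coefficient $\lambda$ of [12] varies between formulas (7), (8) and (16) there. We have normalized it so that the $J$ update directions add up to $\nabla\widetilde E_m$, as the proof in [12] requires. Since $\mu$ is arbitrary, each of those constants is covered.

## 3. Main Results

**Definition 3.1** ([6]). A point $\mathbf w^*$ is a *Clarke stationary point* of $E$, written $0\in\partial E(\mathbf w^*)$, if for every direction $\mathbf d$

$$
E^\circ(\mathbf w^*;\mathbf d):=\limsup_{\mathbf w\to\mathbf w^*,\ \theta\downarrow0}\frac{E(\mathbf w+\theta\mathbf d)-E(\mathbf w)}{\theta}\ge0 .
$$

The assumptions are those of [12].

(A1) The functions $f$ and $\sigma$ are bounded and have bounded, locally Lipschitz derivatives.

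(A2) $\eta_m>0$ and $\eta_m=O(m^{-\tau})$ for some $\frac23\le\tau\le1$.

(A3) Each Clarke stationary point of $E$ is isolated.

(A4) The sequence $\{\mathbf w^t\}$ is bounded.

**Theorem 3.1 (Weak Convergence).** *Let (A1), (A2) and (A4) hold.*

*(a) If $\eta_m\ge c/m$ for some $c>0$ and all $m\ge1$, in particular if $\eta_m$ is of exact order $m^{-\tau}$, then*

$$
\lim_{t\to\infty}\|\nabla\widetilde E(\mathbf w^t)\|=0. \tag{5}
$$

*(b) If $\sum\eta_m=\infty$, in particular in case (a), then $0\in\partial E(\mathbf w^*)$ for every accumulation point $\mathbf w^*$ of $\{\mathbf w^t\}$.*

**Theorem 3.2 (Strong Convergence).** *Under (A1)–(A4), the sequence $\{\mathbf w^t\}$ has a limit $\mathbf w^*$.*

**Theorem 3.3 (Consistency).** *Under (A1)–(A4),*

$$
\lim_{t\to\infty}\widetilde E(\mathbf w^t)=\lim_{t\to\infty}E(\mathbf w^t)=E(\mathbf w^*).
$$

**Remark.** Theorem 3.1 makes two points of [12] explicit. First, the restriction $\tau\le1$ in (A2) has content only if $m^{-\tau}$ is meant as the exact order of $\eta_m$. Part (a) covers this reading for all admissible $\tau$ and $\beta$. Under the upper bound alone (5) is false, even when $\sum\eta_m=\infty$ (Section 5.1). Second, stationarity is printed in [12, (27)] as $0\in\partial E(\mathbf w^m)$. This cannot be meant for the iterates, since $\mathbf w^0$ is arbitrary. The proof there concludes with $0\in\partial E(\mathbf w^*)$, which is part (b). Theorems 3.2 and 3.3 need no lower bound on $\eta_m$.

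## 4. Proofs

Assume (A1), (A2) and (A4). All $O$-constants are independent of $m\ge1$. Fix a closed ball $B$ containing the iterates. By (A1) and the chain rule, each $\nabla\ell_j$ is locally Lipschitz, hence bounded and Lipschitz on $B$.

We first record the standard properties of the smoothing. The gradient

$$
\nabla_{\mathbf z}h(\mathbf z,\alpha)=\frac{\mathbf z}{\max\{\|\mathbf z\|,\alpha\}}
$$

is the projection of $\mathbf z/\alpha$ onto the closed unit ball, and this projection is monotone and nonexpansive. Hence $R_m$ is convex, and $\nabla R_m$ is uniformly bounded and has Lipschitz constant $\mu/\alpha_m$. Replacing $\alpha_m$ by $\alpha_{m+1}$ multiplies $\nabla_{\mathbf z}h$ by a factor between $1$ and $\alpha_m/\alpha_{m+1}\le1+1/m$. The last term of (2) is nondecreasing in $\alpha$ and lies in $[0,\alpha/2]$. Thus, uniformly in $\mathbf w$,

$$
\nabla R_{m+1}=\nabla R_m+O(1/m),\qquad R\le R_{m+1}\le R_m\le R+O(\alpha_m). \tag{6}
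$$

Write

$$
\mathbf s_m=\mathbf w^{mJ},\qquad \mathbf g_m=\nabla\widetilde E_m(\mathbf s_m),\qquad \varepsilon_m=\eta_m/\alpha_m .
$$

The $\mathbf g_m$ are bounded. Since $\eta_m=O(m^{-2/3})$ and $\beta<\frac13$,

$$
\varepsilon_m^2=\eta_m^2m^{2\beta}=O(\eta_m),\qquad \sum_{m\ge1}\eta_m\varepsilon_m=\sum_{m\ge1} O(m^{\beta-4/3})<\infty. \tag{7}
$$

The first lemma is the usual descent estimate for incremental methods (cf. [2]).

**Lemma 4.1.** *For $0\le j\le J$,*

$$
\mathbf w^{mJ+j}=\mathbf s_m+O(\eta_m),\qquad \mathbf s_{m+1}-\mathbf s_m=-\eta_m\big(\mathbf g_m+O(\varepsilon_m)\big). \tag{8}
$$

*Moreover, $\sum\eta_m\|\mathbf g_m\|^2<\infty$.*

*Proof.* The update directions in (4) are uniformly bounded on $B$, which gives the first formula. Their Lipschitz constants are $O(1/\alpha_m)$, so evaluating them at $\mathbf s_m$ instead changes each by $O(\varepsilon_m)$. At $\mathbf s_m$ they add up to $\mathbf g_m$, which gives the second formula. By (6), Taylor's formula and (8),

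$$
\begin{aligned}
\widetilde E_{m+1}(\mathbf s_{m+1})\le\widetilde E_m(\mathbf s_{m+1})
&=\widetilde E_m(\mathbf s_m)+\langle\mathbf g_m,\mathbf s_{m+1}-\mathbf s_m\rangle+O(\eta_m^2/\alpha_m)\\
&=\widetilde E_m(\mathbf s_m)-\eta_m\|\mathbf g_m\|^2+O(\eta_m\varepsilon_m).
\end{aligned}
$$

Sum over $m$, using (7) and $\widetilde E_m\ge0$. □

The second lemma is the one-sided estimate.

**Lemma 4.2.** $\ \|\mathbf g_{m+1}\|^2\le\|\mathbf g_m\|^2+O(\eta_m+1/m)$.

*Proof.* Let $\Delta_m=\nabla R_m(\mathbf s_{m+1})-\nabla R_m(\mathbf s_m)$, so that $\Delta_m=O(\varepsilon_m)$. Convexity of $R_m$ gives $\langle\Delta_m,\mathbf s_{m+1}-\mathbf s_m\rangle\ge0$. By (8), this yields $\langle\Delta_m,\mathbf g_m\rangle\le O(\varepsilon_m^2)$. Hence, by (7),

$$
\|\mathbf g_m+\Delta_m\|^2\le\|\mathbf g_m\|^2+O(\varepsilon_m^2)\le\|\mathbf g_m\|^2+O(\eta_m).
$$

By (6) and the Lipschitz continuity of $\nabla L$, we have $\mathbf g_{m+1}=\mathbf g_m+\Delta_m+O(\eta_m+1/m)$. All these vectors are bounded, so the claim follows. □

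**Proof of Theorem 3.1.** (a) Put $b_m=\|\mathbf g_m\|^2$. As $1/m\le\eta_m/c$, Lemma 4.2 gives $0\le b_{m+1}\le b_m+C\eta_m$ for some constant $C>0$. Squaring and summing, we obtain

$$
b_k^2\le b_m^2+\sum_{i\ge m}\big(2C\eta_ib_i+C^2\eta_i^2\big)\qquad\text{for all }k>m.
$$

The series converges by Lemma 4.1 and (A2), so its tails tend to zero and $\limsup b_k^2\le\liminf b_m^2$. This lower limit is zero, because $\sum\eta_mb_m<\infty$ while $\sum\eta_m=\infty$. Thus $\mathbf g_m\to0$. By (8), $\nabla\widetilde E_m(\mathbf w^{mJ+j})=\mathbf g_m+O(\varepsilon_m)$ for $0\le j<J$, and (5) follows.

(b) By (8), $\mathbf w^*$ is an accumulation point of $\{\mathbf s_m\}$. We claim that $\mathbf s_m\to\mathbf w^*$ and $\mathbf g_m\to0$ along a common subsequence. In case (a) this is immediate, and the next paragraph can be skipped.

In general we use a standard trapping argument. If the claim fails, there is $r>0$ such that $\|\mathbf g_m\|\ge r$ for all large $m$ in $M=\{m:\|\mathbf s_m-\mathbf w^*\|<r\}$. Lemma 4.1 then gives $\sum_{m\in M}\eta_m<\infty$, and hence $\sum_{m\in M}\|\mathbf s_{m+1}-\mathbf s_m\|<\infty$. Choose $m_0$ such that both $\|\mathbf s_{m_0}-\mathbf w^*\|$ and the tail of the last series from $m_0$ on are less than $r/2$. By induction every $m\ge m_0$ lies in $M$, contradicting $\sum\eta_m=\infty$.

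Now, for every $\mathbf w$, convexity gives

$$
R_m(\mathbf w)\ge R_m(\mathbf s_m)+\langle\mathbf g_m-\nabla L(\mathbf s_m),\mathbf w-\mathbf s_m\rangle .
$$

Passing to the limit along the subsequence with the help of (6), we get

$$
R(\mathbf w)\ge R(\mathbf w^*)-\langle\nabla L(\mathbf w^*),\mathbf w-\mathbf w^*\rangle .
$$

Adding the first-order expansion of $L$ at $\mathbf w^*$ yields $E(\mathbf w)\ge E(\mathbf w^*)+o(\|\mathbf w-\mathbf w^*\|)$. Therefore $E^\circ(\mathbf w^*;\mathbf d)\ge0$ for every $\mathbf d$. □

**Proof of Theorem 3.2.** If $\sum\eta_m<\infty$, the step lengths are summable by (8), and the sequence converges. Otherwise we follow Ostrowski's argument [10]. By (A4) there is an accumulation point $\mathbf w^*$. By Theorem 3.1(b) and (A3), for every small $r>0$ the sphere of radius $r$ about $\mathbf w^*$ contains no accumulation point. The step lengths tend to zero, so infinitely many exits from the open ball that it bounds would produce an accumulation point on the sphere. The sequence thus exits this ball only finitely often. It lies in the ball infinitely often, so it eventually stays there. Hence $\mathbf w^t\to\mathbf w^*$. □

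**Proof of Theorem 3.3.** Theorem 3.2 and continuity give $E(\mathbf w^t)\to E(\mathbf w^*)$. By (6), $\widetilde E_m\to E$ uniformly. □

## 5. Examples

### *5.1. An upper bound on the learning rate does not imply (5)*

Take $p=n=q=J=1$, $f=\tanh$, $\sigma=1+\tanh$, $\mu=1$, $\beta=\frac14$ and the single sample $(0,\frac12)$. Then

$$
E(u,v)=L(u)+|u|+|v|,\qquad L(u)=\tfrac12\big(\tanh u-\tfrac12\big)^2 .
$$

We have $L'(0)=-\frac12$ and $|L'|\le\frac12+\max_{0\le a\le1}a(1-a^2)<1$. So the origin is the only Clarke stationary point. Start from $(u,v)=(1,0)$. Then $v$ remains zero, and

$$
u_{m+1}=u_m-\eta_mg_m,\qquad g_m=L'(u_m)+\frac{u_m}{\max\{|u_m|,\alpha_m\}} .
$$

Let $\eta_0=1$. For $16^k\le m<16^{k+1}$, let $\eta_m=1/m$ if $k$ is odd and $\eta_m=1/m^2$ if $k$ is even. Every step has length less than $2$ and points toward the origin when $|u_m|\ge1$, so $|u_m|\le3$. Thus (A1)–(A4) hold and $\sum\eta_m=\infty$. Theorem 3.1(b) gives $u_m\to0$.

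Suppose that $g_m\to0$. Then $u_m/\alpha_m\to\frac12$. But for $N=16^k$ with $k$ even, we have $u_{16N}=u_N+O(1/N)$ and $\alpha_{16N}=\alpha_N/2$. Hence $u_{16N}/\alpha_{16N}\to1$, a contradiction.

### *5.2. The two-sided estimate does not suffice*

Lemma 4.2 of [12] asserts that a positive sequence tends to zero if $a_{m+1}-a_m\to0$ and $\sum\eta_ma_m^\gamma<\infty$ for some $\gamma>0$. Take $\eta_m=1/m$ and

$$
a_m=\frac1m+\max_{k\ge1}\Big(1-\frac{|m-2^k|}{2^{(1-\beta)k}}\Big)_+ .
$$

The $k$-th peak occupies $O(2^{(1-\beta)k})$ indices of order $2^k$. It therefore contributes $O(2^{-\beta k})$ to $\sum\eta_ma_m^2$, and this series converges. Also $a_{m+1}-a_m=O(m^{\beta-1})=O(\eta_m/\alpha_m)$, which is the bound obtained for the gradient in [12, (61)]. Yet $a_{2^k}>1$ for every $k\ge1$. Further information on the gradient is therefore needed, and Lemma 4.2 above supplies it.

## 6. Conclusions

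The convergence theorems of [12] follow from two estimates: the usual descent inequality, and a bound on the upward increments of the gradient norm that comes from the convexity of the penalty. The proof does not use the boundedness conditions in (A1), the number of layers, or the order of the samples within a cycle. As long as the weights remain bounded, it therefore applies unchanged to linear output neurons, to deeper networks, and to training in which the samples are reshuffled in every cycle.
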